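\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\mfg}{\mathfrak{g}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Marginally Fair Decision Rules: A Short Proof}
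\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Huang and Pesenti, which identifies the \textit{marginally fair} decision rule closest to a given generalized distortion risk measure. The difficulty lies in differentiating the risk measure, since perturbing a protected attribute changes both the outcomes and their ranks. We show that the change of ranks is negligible to first order. The perturbed outcome and its rearrangement along the original ranks have the same distribution, so one Taylor estimate compares them. The theorem then follows from Pythagoras' identity. The proof needs no densities, derivatives of quantile functions, inversion of the prediction function, or Lagrange multipliers.
\end{abstract}

\noindent\textbf{Key words.} Marginal fairness, distortion risk measures, sensitivity, rearrangement

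\section{Introduction}

An insurer that leaves a protected attribute out of its pricing formula may still charge premiums that react to that attribute, because the attribute affects the loss being priced. Huang and Pesenti \cite{HP} call a decision rule marginally fair if this reaction vanishes to first order. Their main result \cite[Theorem 4.2]{HP} gives in closed form the smallest change to a distortion weight that achieves marginal fairness.

Most of the work behind that result goes into a formula for the sensitivity of the risk measure \cite[Proposition 3.4 and Lemma B.2]{HP}. The argument conditions on all other covariates, differentiates a quantile function implicitly, finds the distributional limit of difference quotients of indicators, and changes variables through the inverse of the prediction function. A pointwise Lagrangian calculation then yields the fair rule. Neither the densities nor the inverse appear in the final answer. This raises the question: \textit{Can the fair rule be derived without differentiating any distribution or quantile function?}

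We show that it can. The contributions are the following.
\begin{enumerate}[label=$\roman*)$]
\item \textit{A direct proof of the sensitivity formula:} We compare two random variables with the same law by a first-order Taylor expansion. This handles every square-integrable weight at once, regardless of sign, monotonicity, or continuity.
\item \textit{The full theorem under fewer hypotheses:} One orthogonality identity gives existence, uniqueness, and the closed form. Invertibility of the prediction function and differentiability of quantiles are not needed, and a uniform lower bound is relaxed to positivity.
\end{enumerate}

\subsection{Related works}

The fairness criterion, the optimization problem, and its solution are due to \cite{HP}. We know of no other proof of their theorem. Miao and Pesenti \cite{MP} study a companion problem in which the probability measure is modified in place of the weight. They obtain the sensitivity formula from earlier work, assuming that the perturbed distribution and quantile functions are differentiable in the perturbation.

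The sensitivity formula is older, and we claim no novelty for it. Tasche \cite{Tasche} expresses quantile derivatives as conditional expectations under density assumptions, and Tsanakas and Millossovich \cite{TM} treat distortion risk measures of nonlinear models. The proof in \cite{HP} adapts \cite[Proposition 11]{PJST}, which works with a joint density. Carlier \cite{Carlier} treats concave quantile functionals through their superdifferentials. Here the weights need not be monotone, so the functionals are in general neither convex nor concave.

Closest in spirit is the work of Mossino and Temam \cite{MT} on weak directional derivatives of the increasing rearrangement. Proposition~\ref{prop:sens} is essentially a conditional version of their formula for laws without atoms. Testing a perturbed law against smooth functions is also a standard device, familiar from the continuity equation in optimal transport \cite[Chapter 8]{AGS}, and our last step is the usual projection onto a hyperplane. Our contribution is to combine these ideas into a short, complete proof. That proof uses none of the results just cited.

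\subsection{Road map}

Section~\ref{sec:setting} sets up the decision rules. Section~\ref{sec:fair} recalls marginal fairness and states the sensitivity formula, and Section~\ref{sec:achieve} states the main theorem. Section~\ref{sec:concl} concludes. Appendix~\ref{app:details} derives our assumption from those of \cite{HP}, and Appendix~\ref{app:proofs} contains the proofs.

\section{Decision-making with distortion weights}\label{sec:setting}

We work in the setting of \cite{HP}. The covariates $\D=(D_1,\dots,D_m)$ are protected, the covariates $\X=(X_1,\dots,X_n)$ are not, and the outcome is $Y=\mfg(\D,\X)\in L^2$. We fix $i\in\{1,\dots,m\}$, and the Borel function $\mfg$ is differentiable in its $i$-th argument. All quantities conditional on $\X$ are computed from one regular conditional distribution of $\D$ given $\X$.

As in \cite{HP}, the rank $U:=F_{Y|\X}(Y\,|\,\X)$ is uniform on $(0,1)$ given $\X$; that is, the conditional distribution function $F_{Y|\X}$ is continuous. For a weight $\gamma\in L^2(0,1)$ and an outcome $V\in L^2$ with left-continuous conditional quantile function $\breve F_{V|\X}$, the generalized distortion risk measure is
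\begin{equation}\label{eq:rho}
\rho_\gamma(V\,|\,\X):=\int_0^1\breve F_{V|\X}(u\,|\,\X)\,\gamma(u)\,\diff u .
\end{equation}
Since $\breve F_{Y|\X}(U\,|\,\X)=Y$ a.s., we have $\rho_\gamma(Y\,|\,\X)=\E[Y\gamma(U)\,|\,\X]$.

The adjusted weights in \cite{HP} may depend on the values $(\bt,\x)$ of the covariates.

\begin{definition}[Adjusted weights]
Let $\Gamma^{\bt,\x}$ be the class of jointly Borel families $\ell=(\ell^{\bt,\x})$ of functions in $L^2(0,1)$ whose \emph{realized weight} $W_\ell:=\ell^{\D,\X}(U)$ is in $L^2$. The associated decision rule is
\begin{equation}\label{eq:rule}
\rho_\ell(Y\,|\,\X):=\E[\,Y\,W_\ell\,|\,\X].
\end{equation}
The subclass $\Gamma^{\x}$ of \emph{rank weights} consists of the families that do not depend on $\bt$. For these, $\rho_\ell(V\,|\,\X)$ is defined for every $V\in L^2$ by \eqref{eq:rho}, with $\ell^{\X}$ in place of $\gamma$.
\end{definition}

The realized weight is written $\ell(U_{Y|\X})$ in \cite{HP}. Requiring $W_\ell\in L^2$ only discards weights that have infinite cost in problem \eqref{opt} below.

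\section{Marginal fairness}\label{sec:fair}

For $\delta\ge0$, let $\D_{i,\delta}$ be the vector $\D$ with $D_i$ replaced by $(1+\delta)D_i$. Set
\[
Y_\delta:=\mfg(\D_{i,\delta},\X)
\qquad\text{and}\qquad
Z:=\lim_{\delta\downarrow0}\frac{Y_\delta-Y}{\delta}=D_i\,\partial_i\mfg(\D,\X).
\]

\begin{definition}[Marginal fairness]
The sensitivity to $D_i$ of a rule with rank weight $\ell\in\Gamma^{\x}$ is
\begin{equation}\label{eq:def-rank}
\partial_{D_i}\rho_\ell(Y\,|\,\X):=\lim_{\delta\downarrow0}\frac{\rho_\ell(Y_\delta\,|\,\X)-\rho_\ell(Y\,|\,\X)}{\delta}.
\end{equation}
For the remaining $\ell\in\Gamma^{\bt,\x}$, it is
\begin{equation}\label{eq:def-fixed}
\partial_{D_i}\rho_\ell(Y\,|\,\X):=\lim_{\delta\downarrow0}\frac{\E[Y_\delta W_\ell\,|\,\X]-\E[YW_\ell\,|\,\X]}{\delta}.
\end{equation}
The rule is \emph{marginally fair} for $D_i$ if its sensitivity is zero a.s.
\end{definition}

Equation \eqref{eq:def-rank} is \cite[Definition 3.1]{HP}. When $\ell$ depends on $\bt$, the rule \eqref{eq:rule} is not given as a functional of the conditional law of $Y$, and \cite{HP} has no separate definition for this case. The proof there assigns such a weight the sensitivity $\E[ZW_\ell\,|\,\X]$. The next proposition shows that \eqref{eq:def-fixed} gives exactly this value, and that the two limits agree on rank weights.

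\begin{assumption}[Bounded response]\label{asm}
There are constants $C,\delta_0>0$ such that, a.s., $|Y_\delta-Y|\le C\delta$ for all $\delta\in[0,\delta_0]$.
\end{assumption}

\begin{proposition}[Marginal sensitivity]\label{prop:sens}
Under Assumption~\ref{asm}, the sensitivity exists for every $\ell\in\Gamma^{\bt,\x}$, and
\[
\partial_{D_i}\rho_\ell(Y\,|\,\X)=\E[\,Z\,W_\ell\,|\,\X]\quad\text{a.s.}
\]
\end{proposition}

Thus a perturbation may reorder the outcomes, but to first order each outcome can keep the weight it had before.

\section{Achieving marginal fairness}\label{sec:achieve}

Given $\gamma\in L^2(0,1)$, the decision maker looks for the nearest fair weight:
\begin{equation}\label{opt}\tag{P}
\argmin_{\ell\in\Gamma^{\bt,\x}}\ \E\big[(W_\ell-\gamma(U))^2\big]
\qquad\text{subject to}\qquad
\partial_{D_i}\rho_\ell(Y\,|\,\X)=0\quad\text{a.s.}
\end{equation}
The objective is $\int_0^1(\ell(u)-\gamma(u))^2\,\diff u$ written as an expectation over $U$, which is how the proof in \cite{HP} evaluates it for covariate-dependent weights. As there, a solution is identified with its realized weight, up to a.s.\ equality.

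\begin{theorem}[Marginally fair decision rule; {\cite[Theorem 4.2]{HP}}]\label{thm:main}
Let Assumption~\ref{asm} hold, and suppose that $Z=D_i\,\partial_i\mfg(\D,\X)$ satisfies $\E[Z^2\,|\,\X]>0$ a.s. Then \eqref{opt} has a unique solution $\gamma^*$, with realized weight
\begin{equation}\label{eq:weight}
W_{\gamma^*}=\gamma(U)-\frac{\partial_{D_i}\rho_\gamma(Y\,|\,\X)}{\E[Z^2\,|\,\X]}\;Z .
\end{equation}
The resulting marginally fair decision rule is
\begin{equation}\label{eq:fair-rule}
\rho_{\gamma^*}(Y\,|\,\X)=\rho_\gamma(Y\,|\,\X)-\frac{\partial_{D_i}\rho_\gamma(Y\,|\,\X)}{\E[Z^2\,|\,\X]}\;\E[\,YZ\,|\,\X].
\end{equation}
\end{theorem}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
Assumption 4.1 of \cite{HP} asks that $\mfg$ be invertible in its $i$-th argument and that, for constants $c_1,c_2>0$ and all $(\bt,\x)\in\supp(\D,\X)$,
\begin{equation}\label{eq:HP}
\big(t_i\,\partial_i\mfg(\bt,\x)\big)^2<c_2,\qquad
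\big(\partial_{D_i}\rho_\gamma(Y\,|\,\X=\x)\big)^2<c_2,\qquad
\E[Z^2\,|\,\X=\x]>c_1 .
\end{equation}
The third bound gives our positivity condition. Assumption~\ref{asm} follows from either of two conditions present in \cite{HP}:
\begin{enumerate}[label=$\roman*)$]
\item the first bound in \eqref{eq:HP}, with the perturbed covariates staying in the support, as described in \cite[Remark 3.6]{HP};
\item invertibility and the bounded quantile derivative of \cite[Proposition 3.4]{HP}, on which the original proof rests, in the conditional form in which it is used there.
\end{enumerate}
Both implications are checked in Appendix~\ref{app:details}.
\end{remark}

Some control along the perturbation, as in $i)$ or $ii)$, is indispensable for any proof.

\begin{example}\label{ex:cauchy}
Let $D_1=D_2$ be standard Cauchy and independent of $\X$, and take $i=1$ and $\gamma\equiv1$. Let $\mfg(\bt,\x)=\arsinh(t_1)+h(t_1-t_2)$, where $h$ is smooth and non-decreasing, with $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$. Then $\mfg$ is invertible in $t_1$ and \eqref{eq:HP} holds on the support. However, the perturbation leaves the support, and \eqref{opt} has no solution; see Appendix~\ref{app:details}.
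\end{example}

One may prefer to allow only rank weights, so that fairness is always measured by \eqref{eq:def-rank}. The same proof solves this problem too.

\begin{corollary}[Rank weights]\label{cor:rank}
Under Assumption~\ref{asm}, problem \eqref{opt} restricted to $\Gamma^{\x}$ has a unique solution. It is given by \eqref{eq:weight} and \eqref{eq:fair-rule}, with $\bar Z:=\E[Z\,|\,U,\X]$ in place of $Z$ and with $0/0:=0$. If $m=1$ and $\mfg$ is invertible in its first argument, then $\bar Z=Z$ a.s.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The marginally fair decision rule rests on two facts: reordering has no first-order effect on a distortion risk measure at a continuous law, and fairness is consequently conditional orthogonality to $Z$. Apart from basic properties of quantiles and conditional expectations, the proof uses only Taylor's inequality, dominated convergence, and the density of bounded Lipschitz functions in $L^1$.

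We have treated the proportional perturbation, for which the main theorem of \cite{HP} is stated. The extensions in \cite{HP} to bounded and discrete attributes and to cascade sensitivity use other perturbations and are not considered here.

\appendix

\section{Additional details on the hypotheses}\label{app:details}

\subsection*{Remark~\ref{rem:hyp}}

In case $i)$, for $s\in[0,\delta_0]$,
\[
\Big|\frac{\diff}{\diff s}Y_s\Big|
=\frac{\big|(1+s)D_i\,\partial_i\mfg(\D_{i,s},\X)\big|}{1+s}\le\sqrt{c_2}\,,
\]
and the mean value theorem gives Assumption~\ref{asm} with $C=\sqrt{c_2}$.

In case $ii)$, the proof of \cite[Proposition 3.4]{HP} applies the bound on the $\delta$-derivative, say $C$, to the quantile function $q_\delta$ of $Y_\delta$ given all covariates other than $D_i$. With those covariates fixed, $\mfg$ is a continuous injective function $g$ of one variable, hence strictly monotone. Therefore $Y_\delta=T_\delta(Y)$ for the continuous increasing map $T_\delta(y):=g((1+\delta)g^{-1}(y))$, and $q_\delta=T_\delta\circ q_0$. It follows that $Y_\delta-Y$ has the conditional law of $q_\delta-q_0$ evaluated at a uniform variable. By the mean value theorem, $|Y_\delta-Y|\le C\delta$ a.s. Continuity in $\delta$ lets us use one null set for all $\delta$.

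\subsection*{Example~\ref{ex:cauchy}}

Write $D:=D_1=D_2$; the conditioning on $\X$ plays no role. We have $Y=\arsinh(D)\in L^2$ and $Y_\delta=\arsinh((1+\delta)D)+h(\delta D)$. Moreover, $Z=D/\sqrt{1+D^2}$ satisfies $|Z|<1$, $\E[Z]=0$, and $\E[Z^2]=1/2$. The sensitivity of the mean is
\[
\E[Z]+\lim_{\delta\downarrow0}\frac{\E[h(\delta D)]}{\delta}
=\lim_{\delta\downarrow0}\int_1^\infty\frac{h(s)}{\pi(\delta^2+s^2)}\,\diff s
=\int_1^\infty\frac{h(s)}{\pi s^2}\,\diff s\in(0,1).
\]
Hence \eqref{eq:HP} holds, and no weight of cost zero is fair.

Now let $\ell$ be the indicator of $(\varepsilon,1-\varepsilon)$, where $0<\varepsilon<1/2$, and let $M$ be the $(1-\varepsilon)$-quantile of $D$. As $Y_\delta$ is increasing in $D$, we have $\rho_\ell(Y_\delta)=\E[Y_\delta\mathbf 1_{\{|D|<M\}}]$. For $0\le\delta<1/M$ the term involving $h$ vanishes on $\{|D|<M\}$, so this expectation is zero by symmetry. Thus $\ell$ is fair and has cost $2\varepsilon$. The infimum in \eqref{opt} is zero and is not attained.

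\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
We fix $\x$ outside a null set, work under the conditional law given $\X=\x$, and drop the conditioning from the notation. Write $W:=W_\ell$. By Assumption~\ref{asm} and dominated convergence,
\[
\tfrac1\delta\,\E[(Y_\delta-Y)W]\longrightarrow\E[ZW]\qquad\text{as }\delta\downarrow0 .
\]
This evaluates \eqref{eq:def-fixed}. To evaluate \eqref{eq:def-rank}, it remains to show for a rank weight that
\begin{equation}\label{eq:goal}
\rho_\ell(Y_\delta)=\E[Y_\delta W]+o(\delta).
\end{equation}

Put $V_\delta:=\breve F_{Y_\delta}(U)$. Since $U$ is uniform, $V_\delta$ has the same law as $Y_\delta$, and $\rho_\ell(Y_\delta)=\E[V_\delta W]$. Taking quantiles in $Y-C\delta\le Y_\delta\le Y+C\delta$ gives $|\breve F_{Y_\delta}-\breve F_Y|\le C\delta$. As $\breve F_Y(U)=Y$ a.s., both $V_\delta$ and $Y_\delta$ lie within $C\delta$ of $Y$.

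Let $\varphi\colon\R\to\R$ be bounded and $L$-Lipschitz, with primitive $\Phi$. Taylor's inequality reads
\[
\big|\Phi(v)-\Phi(Y)-(v-Y)\varphi(Y)\big|\le\tfrac L2\,(v-Y)^2 .
\]
Apply it with $v=V_\delta$ and with $v=Y_\delta$, subtract, and take expectations. The terms $\E[\Phi(V_\delta)]$ and $\E[\Phi(Y_\delta)]$ are finite because $\Phi$ is Lipschitz, and they cancel because the laws agree. Hence $|\E[(V_\delta-Y_\delta)\varphi(Y)]|\le LC^2\delta^2$. Together with $|V_\delta-Y_\delta|\le2C\delta$, this gives
\[
\tfrac1\delta\,\big|\rho_\ell(Y_\delta)-\E[Y_\delta W]\big|
=\tfrac1\delta\,\big|\E[(V_\delta-Y_\delta)W]\big|
\le LC^2\delta+2C\,\E\big|W-\varphi(Y)\big| .
\]
For fixed $\varphi$, the first term on the right vanishes as $\delta\downarrow0$. The second does not depend on $\delta$ and can be made arbitrarily small. Indeed, $W=\ell^{\x}(F_Y(Y))$ is an integrable function of $Y$, and bounded Lipschitz functions are dense in $L^1(\mu)$ for every Borel probability measure $\mu$ on $\R$. This proves \eqref{eq:goal}.
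\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sens}, a weight $\ell$ is fair exactly when $\E[ZW_\ell\,|\,\X]=0$ a.s. Set
\[
G:=\gamma(U),\qquad
\eta(\X):=\frac{\E[ZG\,|\,\X]}{\E[Z^2\,|\,\X]},\qquad
W^*:=G-\eta(\X)Z .
\]
The same proposition identifies $W^*$ with the right-hand side of \eqref{eq:weight}. By Cauchy--Schwarz, $\eta(\X)^2\,\E[Z^2\,|\,\X]\le\E[G^2\,|\,\X]$, so $W^*\in L^2$. Thus $W^*$ is realized by the member $\gamma^*$ of $\Gamma^{\bt,\x}$ given by $u\mapsto\gamma(u)-\eta(\x)\,t_i\,\partial_i\mfg(\bt,\x)$. It is fair, since $\E[ZW^*\,|\,\X]=0$.

For any fair $\ell$, we have $\E[(W_\ell-W^*)(W^*-G)\,|\,\X]=-\eta(\X)\,\E[Z(W_\ell-W^*)\,|\,\X]=0$. Therefore
\[
\E\big[(W_\ell-G)^2\big]=\E\big[(W^*-G)^2\big]+\E\big[(W_\ell-W^*)^2\big].
\]
So $\gamma^*$ is optimal, and $\ell$ is optimal only if $W_\ell=W^*$ a.s. Inserting \eqref{eq:weight} into \eqref{eq:rule} gives \eqref{eq:fair-rule}.
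\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
The realized rank weights are exactly the square-integrable functions $W$ of $(U,\X)$, and these satisfy $\E[ZW\,|\,\X]=\E[\bar ZW\,|\,\X]$. Since $\bar Z$ is itself a function of $(U,\X)$, the preceding proof applies with $\bar Z$ in place of $Z$. On the event $\{\E[\bar Z^2\,|\,\X]=0\}$ we have $\bar Z=0$ a.s., and its identities hold there with $\eta=0$.

If $m=1$ and $\mfg$ is invertible in its first argument, then $D_1$ is a measurable function of $(Y,\X)$, and $Y=\breve F_{Y|\X}(U\,|\,\X)$ a.s. Hence $Z$ is a.s.\ a function of $(U,\X)$, and $\bar Z=Z$.
\end{proof}

\end{document}
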